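# Sharp Delivery Error Bounds for Thrust-Limited Neural-Rendezvous in Weak Gravity Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spacecraft approaching an interstellar object learns where its target is while losing the ability to steer toward it. The Neural-Rendezvous theorem of Tsukamoto et al. bounds the resulting delivery error, but it allows unlimited corrective thrust and gives no lower bound. We keep its learned guidance, replace its feedback by a saturated law, and prove matching upper and lower bounds under a symmetric limit on the correction. The plant is noise-free. The only statistical information is a bound on the $q$th moments of the initial miss and of the navigation error, nonincreasing in time. For $1\le q\le2$, we give formulas for the minimax miss probability and, if $q>1$, the minimax expected miss over deterministic causal controllers. They are exact when the drift is independent of the spacecraft state. For nonlinear dynamics with a small dimensionless gradient $\eta$, they hold within a factor $1+O(\eta)$. For $q>2$ they hold within a factor $C^q$, and we show that the probability formula is no longer exact in general.

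## Nomenclature

| Symbol | Meaning |
|---|---|
| $a(t)$, $A(t)$ | corrective acceleration limit and remaining divert distance |
| $D$ | delivery error $\Vert p(t_f)-\rho\Vert$ |
| $o,\hat o,o_d$ | true, estimated, and desired orbital state of the target |
| $x,\hat x,x_d$ | true, estimated, and desired relative state, with $x=(p,\dot p)$ |
| $z,\hat z$ | true and estimated predicted miss |
| $\epsilon(t)$, $\varsigma(t)$ | navigation error $\Vert\hat z-z\Vert$ and its moment bound |
| $\rho$ | desired terminal relative position |

## I. Introduction

Interstellar objects (ISOs) are found late and move fast, so much of the information needed to reach one arrives during the final approach. An early correction is effective but rests on a poor estimate. A late one is well informed but cannot move the spacecraft far. This paper quantifies the delivery error that this conflict makes unavoidable.

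### Outline of the Approach

Neural-Rendezvous [1] uses a neural network to generate a trajectory that ends at the aim point, and tracks it with min-norm feedback. We use the same trajectory and feedforward input. Our feedback acts on the predicted miss, with a gain inversely proportional to the delivery tolerance plus a multiple of the remaining divert distance. Its analysis rests on a dissipation inequality that holds on every sample path.

### Contribution

Theorem 1 of [1] converts a bound on the expected estimation error into a bound on the expected delivery error, valid outside an exceptional event. Our Theorem 1 assumes a gradient parameter $\eta<1/3$ and a nonincreasing bound on the $q$th moment of the navigation error. The case $q=1$ corresponds to [1]. There are three improvements.

1. **The thrust limit is respected.** The guarantee in [1] does not cover input constraints.
2. **Several hypotheses are removed.** We need no Wiener noise model, no smoothness of the expected tracking error, and no uniform-in-time bound on the estimation error. We also avoid the Lipschitz hypothesis on the feedback of [1], which fails for the gain used there (Proposition 1).
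3. **The bounds are optimal.** For $1\le q\le2$, no deterministic causal controller with the same symmetric correction limit improves them by more than a factor $1+O(\eta)$. When $\eta=0$, none improves them at all.

For example, let $q=1$ and $\eta=0$, and suppose the moment bound $\varsigma$ holds outside an event of probability $\varepsilon_{\rm est}$. The least probability of missing by $d$ or more that can be guaranteed is exactly
$$
\min\left\{1,\ \varepsilon_{\rm est}+\frac{\varsigma(t_s)}{d+A(t_s)}+\int_{t_s}^{t_f}\frac{a(t)(t_f-t)\,\varsigma(t)}{(d+A(t))^2}\,dt\right\}.
$$
If thrust is unlimited, as in [1], the restriction on $\eta$ can be dropped from the upper bound (Corollary 1).

### Remarks on Related Work

The closest work is [1], whose contraction analysis is continued in [2]. For a given contracting Itô system, tight concentration bounds are proved in [3, 4]. Probabilistic reachable sets under saturated feedback are computed in [5, 6]. These results analyze a given closed loop and do not bound what other controllers could achieve. Minimax optimality under temporally correlated noise is studied for linear-quadratic problems in [7].

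The predicted miss and proportional navigation are classical [8], and our feedback is a saturated, regularized form of the latter. Beneš [9] solved a bounded-control predicted-miss problem with Brownian noise. Other guidance laws address measurement noise through quadratic games [10], or time-varying acceleration limits through optimal control [11]. To our knowledge, the minimax values under moment information and a hard thrust limit are new.

The proof borrows several ideas. The lower bound is a two-point argument in the manner of Le Cam [12] and of games with incomplete information [13]. Deriving sharp moment bounds from pathwise inequalities follows the approach of [14], and one of our storage functions is a variant of Huber's loss [15]. The probability formula has the form of the Birnbaum–Marshall martingale inequality [16] in reversed time, although our errors need no martingale property.

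### Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbf e_i$ for the coordinate vectors. The map $\operatorname{sat}(y)=y/\max\{1,\|y\|\}$ is the projection onto the unit ball and is therefore nonexpansive. For $q>1$, let $q'=q/(q-1)$.

## II. Technical Challenges in Thrust-Limited Delivery

Following [1], the relative position $p\in\mathbb R^3$ obeys
$$
\ddot p=f(x,o,t)+u/m(t),\qquad t\in[t_s,t_f]. \tag{1}
$$
Here $f$ is smooth, the mass $m$ is a known positive continuous function, and $o$ follows a smooth flow unaffected by $u$. The learned guidance supplies a solution $(x_d,o_d,u_d)$ of (1) with $u_d$ continuous and $p_d(t_f)=\rho$. We treat this solution as fixed and use nothing else about the network.

Write $u=u_d+mw$. The correction must lie in a set $\mathcal W(t)$ with
$$
\{w:\|w\|\le a(t)\}\subseteq\mathcal W(t)\subseteq[-a(t),a(t)]^3, \tag{2}
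$$
where $a$ is positive and continuous. This covers both norm limits and per-axis limits.

**Assumption 1.** For all $x$ and $t$, and all ISO states under consideration, $\|\partial f/\partial p\|\le L_p$ and $\|\partial f/\partial\dot p\|\le L_v$. With $T=t_f-t_s$, the number $\ell=L_vT+L_pT^2$ is less than $1/4$. We set
$$
\eta=\frac{\ell}{1-\ell}<\frac13 .
$$

For comparison, the bound in [1] consists of decaying initial terms plus
$$
\frac{L_k}{m(t_f)}\int_{t_s}^{t_f}\int_{t_s}^{t}e^{-\lambda(t_f-t)-\alpha(t-\tau)}\varsigma^\tau\,d\tau\,dt. \tag{3}
$$
Here $\varsigma^\tau$ bounds the expected estimation error, $\alpha$ and $\Lambda=\lambda I$ are gains, and $L_k$ is an assumed Lipschitz constant of the feedback on a tube around $x_d$. The exceptional probability is a sum of four terms, $\varepsilon_{\rm est}+\varepsilon_{\rm exit}+\varepsilon_{\rm err}+1/k_e$. One reason to change the feedback is that $L_k$ need not exist.

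**Proposition 1.** *If $\lambda^2>L_p+\lambda L_v$, the min-norm feedback of [1] is discontinuous in every tube around $x_d$.*

*Proof.* Put $\tilde p=p-p_d$, $s=\dot{\tilde p}+\lambda\tilde p$, and $\phi=f(x,o,t)-f(x_d,o_d,t)+\lambda\dot{\tilde p}$. The feedback is
$$
k=-m\max\{0,\ s^\top\phi+\alpha\|s\|^2\}\,\frac{s}{\|s\|^2},
$$
with $k=0$ at $s=0$. Take $o=o_d$, any small $\tilde p\ne0$, and $\dot{\tilde p}=-\lambda\tilde p$. At this point $k=0$, and the value $\phi_0$ of $\phi$ satisfies $\|\phi_0\|\ge(\lambda^2-L_p-\lambda L_v)\|\tilde p\|>0$. Adding $h\phi_0$ to the velocity gives $s=h\phi_0$, so $k\to-m\phi_0\ne0$ as $h\downarrow0$. ∎

The gain $\lambda=1.3\times10^{-3}\,\mathrm{s}^{-1}$ of [1] meets this condition whenever $L_p\le10^{-7}\,\mathrm{s}^{-2}$ and $L_v\le10^{-3}\,\mathrm{s}^{-1}$. Heliocentric values near 1 au are far smaller.

**Optimal delivery with limited thrust.** We seek a feedback satisfying (2) whose worst-case delivery error is as small as the navigation accuracy permits.

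## III. Saturated Min-Norm Control of the Predicted Miss

### A. Predicted Miss and Remaining Divert Distance

Let $\Psi(x,o,t)$ be the value of $p(t_f)-\rho$ obtained from the state $(x,o)$ at time $t$ with $w=0$. Define
$$
z(t)=\Psi(x(t),o(t),t),\qquad \hat z(t)=\Psi(\hat x(t),\hat o(t),t),\qquad \epsilon(t)=\|\hat z(t)-z(t)\|.
$$
Thus $D=\|z(t_f)\|$, and $\epsilon$ is the navigation error mapped to the encounter. Also define
$$
b(t)=a(t)(t_f-t),\qquad A(t)=\int_t^{t_f}b(\tau)\,d\tau. \tag{4}
$$

**Lemma 1.** *Let Assumption 1 hold, and let $w$ be bounded and measurable.*

*(i) The function $z$ is absolutely continuous, and almost everywhere*
$$
\dot z=(t_f-t)(I+\Delta(t))w,\qquad\|\Delta(t)\|\le\eta. \tag{5}
$$

*(ii) Suppose two solutions share the ISO orbit, the initial velocity, and the input on $[t_s,t)$. If their initial positions differ by $h\in\mathbb R^3$, then their predicted misses satisfy $\|z(t)-z'(t)-h\|\le\eta\|h\|$.*

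*Proof.* A solution $y$ of the variational equation of (1) satisfies $\|\ddot y\|\le L_p\|y\|+L_v\|\dot y\|$. Let $y(t)=y_0$, $\dot y(t)=y_1$, and $Y=\max_{[t,t_f]}\|\dot y-y_1\|$. Integration gives
$$
Y\le L_pT\|y_0\|+\ell(\|y_1\|+Y).
$$
Hence $Y\le\eta(\|y_0\|/T+\|y_1\|)$, and
$$
\|y(t_f)-y_0-(t_f-t)y_1\|\le\eta\big(\|y_0\|+(t_f-t)\|y_1\|\big). \tag{6}
$$

Along a fixed ISO orbit, $\Psi$ is $C^1$ in $(x,t)$ and constant on solutions with $w=0$. The chain rule therefore gives $\dot z=(\partial\Psi/\partial\dot p)w$. Now (6) with $y_0=0$ proves (i).

For (ii), continue the common input by zero after $t$, so that the predicted misses become terminal misses. Apply (6) from time $t_s$ with $y_0=h$ and $y_1=0$, and integrate along the segment between the initial positions. ∎

### B. Pointwise Min-Norm Control

For a gain $\gamma\ge1$ and a continuous radius $r(t)>0$, we use
$$
w=-a(t)\operatorname{sat}\!\left(\frac{\gamma\hat z}{r(t)}\right). \tag{7}
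$$
This is the vector of least norm with $\hat z^\top w\le-a\|\hat z\|\min\{1,\gamma\|\hat z\|/r\}$, and it always lies in $\mathcal W(t)$. We consider two tunings.

| Tuning | Moment order | $\gamma$ | $\kappa$ | $K$ |
|---|---|---|---|---|
| I | $1\le q\le2$ | $q$ | $1-(2q-1)\eta$ | $1+\eta$ |
| II | any $q\ge1$ | $2$ | $1/2$ | $2^{q+1}$ |

In both, $0<\kappa\le1\le K$. The next inequality drives the upper bounds. With Tuning I and $\eta=0$ it has $\kappa=K=1$, so saturation costs nothing in the constants.

**Lemma 2.** *Let $\zeta\ne0$ and $\hat\zeta$ be vectors, and let $\|\Delta\|\le\eta<1/3$. Put $n=\zeta/\|\zeta\|$, $s=\min\{1,\|\zeta\|\}$, and $v=-\operatorname{sat}(\gamma\hat\zeta)$. For either tuning,*
$$
\kappa s^q+s^{q-1}n^\top(I+\Delta)v\le K\|\hat\zeta-\zeta\|^q. \tag{8}
$$

*Proof.* Applying $\operatorname{sat}$ to both $\zeta$ and $\hat\zeta$ leaves the left side unchanged, because $\gamma\ge1$. It does not increase the right side. We may thus assume $\|\zeta\|=s$. Write $\xi=\|\hat\zeta-\zeta\|$ and $v=-c\hat\zeta$, where $0<c\le\gamma$.

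*Tuning I.* We first show that
$$
s^q+s^{q-1}n^\top v\le\xi^q. \tag{9}
$$
Convexity of $\|\cdot\|^q$ at $\zeta$ gives $\xi^q\ge s^q-qs^{q-1}n^\top\hat\zeta$. This proves (9) if $q\|\hat\zeta\|\le1$, since then $v=-q\hat\zeta$. It also proves (9) if $n^\top\hat\zeta\le0$, since $c\le q$.

In the remaining case $v$ is a unit vector and $n^\top v=-\cos\psi$ with $0\le\psi<\pi/2$. Using $s\le1$ and then $q\le2$,
$$
s^q-s^{q-1}\cos\psi\le s^q(1-\cos\psi)\le s^q\sin^2\psi\le(s\sin\psi)^q\le\xi^q.
$$
The last step holds because $s\sin\psi$ is the distance from $\zeta$ to the line spanned by $\hat\zeta$. This proves (9).

Next, $\|v\|\le q(s+\xi)$, so Young's inequality gives
$$
s^{q-1}n^\top\Delta v\le\eta qs^{q-1}(s+\xi)\le\eta\big((2q-1)s^q+\xi^q\big).
$$
Adding this to (9) yields (8).

*Tuning II.* Suppose $\xi\le s/2$. Then $\|v\|\ge s$, and the angle between $\zeta$ and $\hat\zeta$ is at most $\pi/6$. Hence
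$$
n^\top(I+\Delta)v\le-\left(\tfrac{\sqrt3}{2}-\tfrac13\right)\|v\|\le-\tfrac s2,
$$
and the left side of (8) is nonpositive.

Suppose instead $\xi>s/2$. Since $n^\top(I+\Delta)\zeta\ge0$, we have $n^\top(I+\Delta)v\le8\xi/3$. The left side of (8) is then at most $(2\xi)^{q-1}(\xi+8\xi/3)\le2^{q+1}\xi^q$. ∎

### C. Assumptions for Robustness and Optimality

**Definition 1.** An *admissible controller* is a deterministic map from measurable estimate histories $(\hat x,\hat o)$ to measurable corrections $w(t)\in\mathcal W(t)$, with two properties.

- It is causal: for each $t$, the input on $[t_s,t)$ depends only on the estimates on $[t_s,t)$.
- It is well posed: after any estimate history on $[t_s,\sigma)$, and from any state at time $\sigma$, the closed loop with exact estimates has a solution on $[\sigma,t_f]$.

A *scenario* is a random initial state together with jointly measurable state and estimate processes that satisfy the closed-loop equations.

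Controllers may have arbitrary memory and may know the bound $\varsigma$ below. The law (7) is admissible because $\Psi$ is Lipschitz in $x$ by (6).

**Assumption 2.** For some $q\ge1$, there are a nonincreasing function $\varsigma:[t_s,t_f]\to[0,\infty)$ and an event $\mathcal E$ with $\mathbb P[\mathcal E]\ge1-\varepsilon_{\rm est}$ such that
$$
\mathbb E\big[\|z(t_s)\|^q\mathbf 1_{\mathcal E}\big]\le\varsigma(t_s)^q,\qquad
\mathbb E\big[\epsilon(t)^q\mathbf 1_{\mathcal E}\big]\le\varsigma(t)^q\quad\text{for all }t.
$$

The errors may be biased and may depend arbitrarily on each other and on the state. A large initial miss is accommodated by a jump of $\varsigma$ at $t_s$. As in [1], the event $\mathcal E$ represents the local validity of the navigation filter.

First-moment bounds on the estimation error and on the initial offset from $(x_d,o_d)$ give Assumption 2 with $q=1$. One multiplies them by a Lipschitz constant of $\Psi$ and takes a nonincreasing majorant. On bounded sets, that constant tends to one as $t\to t_f$.

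## IV. Minimax Delivery Guarantees

### A. Robustness and Optimality Guarantee

For $g\in C^1[t_s,t_f]$, define
$$
\mathcal I[g]=\varsigma(t_s)^qg(t_s)+\int_{t_s}^{t_f}\varsigma(t)^q\dot g(t)\,dt. \tag{10}
$$
For $d>0$, our bounds are expressed through
$$
P_q(d)=\mathcal I\big[(d+A)^{-q}\big],\qquad
M_q(d)=\frac d{q'}+\frac1q\,\mathcal I\big[(d+q'A)^{1-q}\big]\quad(q>1),
$$
and the constants
$$
\Theta=K\kappa^{-q-1},\qquad\Gamma=\frac{(1+\eta)(1+2\eta)}{1-\eta}.
$$
Tuning I gives $\Theta=1+O(\eta)$, and Tuning II gives $\Theta=4^{q+1}$.

**Theorem 1.** *Consider (1) and (2) under Assumption 1. Fix $d>0$ and a tuning valid for $q$.*

*(a) Use (7) with $r=d+\kappa A$. Every scenario satisfying Assumption 2 obeys*
$$
\mathbb P[D\ge d]\le\varepsilon_{\rm est}+\Theta P_q(d),\qquad
\mathbb E\big[\min\{D,d\}^q\mathbf 1_{\mathcal E}\big]\le\Theta d^qP_q(d).
$$
*The probability bound also holds for the larger event that $\|z(t)\|\ge r(t)$ for some $t$.*

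*(b) Let $q>1$, and use (7) with $r=d+q'\kappa A$. Every scenario satisfying Assumption 2 obeys*
$$
\mathbb E[D\mathbf 1_{\mathcal E}]\le\Theta M_q(d).
$$

*(c) For every admissible controller, the supremum over scenarios satisfying Assumption 2 obeys*
$$
\sup\mathbb P[D\ge d]\ge\min\{1,\ \varepsilon_{\rm est}+\Gamma^{-q}P_q(d)\}.
$$
*If $q>1$ and $\varepsilon_{\rm est}=0$, then also*
$$
\sup\mathbb E[D]\ge\Gamma^{-q}\inf_{c>0}M_q(c).
$$

*In particular, let $\eta=0$ and take infima over admissible controllers. Then*
$$
\inf\sup\mathbb P[D\ge d]=\min\{1,\ \varepsilon_{\rm est}+P_q(d)\}\qquad(1\le q\le2), \tag{11}
$$
$$
\inf\sup\mathbb E[D]=\inf_{c>0}M_q(c)\qquad(1<q\le2,\ \varepsilon_{\rm est}=0). \tag{12}
$$

*Proof.* There are four steps.

1. We express $\mathcal I$ as a limit of positive sums.
2. We apply Lemma 2 up to an exit time to prove (a).
3. We apply it to a storage function of linear growth to prove (b).
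4. We hide an initial offset until a random time to prove (c).

**Step 1: Discretize the moment bound.** Take a partition $t_s=t_0<\dots<t_N=t_f$ and put $t_{N+1}=t_f$. Define the nonnegative weights
$$
\nu_j=\varsigma(t_j)^q-\varsigma(t_{j+1})^q\quad(j<N),\qquad\nu_N=\varsigma(t_f)^q.
$$
By summation by parts, $\sum_j\nu_jg(t_{j+1})$ equals (10) with $\varsigma$ replaced by $\varsigma(t_j)$ on each $[t_j,t_{j+1})$. These sums converge to $\mathcal I[g]$ as the mesh tends to zero. Hence $g\le\bar g$ implies $\mathcal I[g]\le\mathcal I[\bar g]$. The same identity gives
$$
\mathcal I[g]\le\sum_{j=0}^N\nu_jg(t_{j+1})\qquad\text{for nondecreasing }g. \tag{13}
$$

**Step 2: Bound the miss probability.** Fix a sample path. Put $\zeta=z/r$ and $\hat\zeta=\hat z/r$, and use the notation of Lemma 2. Since $\dot r=-\kappa b$, equation (5) gives
$$
\dot\zeta=\frac br\big(\kappa\zeta+(I+\Delta)v\big).
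$$
Almost everywhere on $\{0<\|\zeta\|\le1\}$, Lemma 2 yields
$$
\frac d{dt}\|\zeta\|^q\le\frac{qKb\,\epsilon^q}{r^{q+1}}=\frac K\kappa\,\epsilon^q\frac d{dt}r^{-q}.
$$
This also holds almost everywhere on $\{\zeta=0\}$, where the derivative on the left vanishes.

Let $\Xi=\min\{1,\max_t\|\zeta(t)\|\}$. Integrating up to any time no later than the first at which $\|\zeta\|\ge1$, we obtain
$$
\Xi^q\le\frac{\|z(t_s)\|^q}{r(t_s)^q}+\frac K\kappa\int_{t_s}^{t_f}\epsilon^q\,\frac d{dt}r^{-q}\,dt.
$$
Multiply by $\mathbf 1_{\mathcal E}$ and apply Tonelli's theorem. Since $K/\kappa\ge1$ and $r\ge\kappa(d+A)$, Step 1 gives
$$
\mathbb E[\Xi^q\mathbf 1_{\mathcal E}]\le\frac K\kappa\,\mathcal I[r^{-q}]\le\Theta P_q(d).
$$
Now $\Xi=1$ if $\|z(t)\|\ge r(t)$ for some $t$. Also $\min\{1,D/d\}\le\Xi$, because $r(t_f)=d$. This proves (a).

**Step 3: Bound the expected miss.** Define $H(y)=y^q/q$ for $0\le y\le1$ and $H(y)=y-1/q'$ for $y\ge1$. Then $y-1/q'\le H(y)\le y^q/q$, and
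$$
H'(y)=\min\{y,1\}^{q-1},\qquad yH'(y)-H(y)=\frac{\min\{y,1\}^q}{q'}.
$$
Let $V=rH(\|z\|/r)$, where now $\dot r=-q'\kappa b$. Almost everywhere on $\{z\ne0\}$, equation (5) and Lemma 2 give
$$
\dot V=b\big(\kappa s^q+s^{q-1}n^\top(I+\Delta)v\big)\le\frac{Kb\,\epsilon^q}{r^q}=\frac K{q\kappa}\,\epsilon^q\frac d{dt}r^{1-q}.
$$
On $\{z=0\}$ we have $\dot V=0$ almost everywhere. At the endpoints,
$$
D\le\frac d{q'}+V(t_f),\qquad V(t_s)\le\frac1q\|z(t_s)\|^qr(t_s)^{1-q}.
$$
Integrating, and using $r\ge\kappa(d+q'A)$, we conclude that
$$
\mathbb E[D\mathbf 1_{\mathcal E}]\le\frac d{q'}+\frac K{q\kappa}\,\mathcal I[r^{1-q}]\le\Theta M_q(d).
$$

**Step 4: Construct the worst scenarios.** Fix an admissible controller. Let $x^0$ be a closed-loop solution starting at $x_d(t_s)$, with $o=o_d$ and exact estimates. It has $z(t_s)=0$ and $\epsilon\equiv0$. We use the following lemma, proved in the Appendix.

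**Lemma 3.** *For every $\sigma\in[t_s,t_f]$ and $R\ge A(\sigma)$, there is a closed-loop solution with*
$$
\|z(t_s)\|\le\Gamma R,\qquad\epsilon(t)\le\Gamma R\,\mathbf 1_{\{t<\sigma\}},\qquad D\ge R-A(\sigma).
$$

Take a partition as in Step 1. Put $A_j=A(t_j)$ and $\delta=\max_{j<N}(A_j-A_{j+1})$, and discard the indices with $\nu_j=0$. Suppose we are given positive radii $R_j\ge A_j$ and numbers
$$
0\le\mu_j\le\nu_j(\Gamma R_j)^{-q},\qquad\sum_j\mu_j\le1-\varepsilon_{\rm est}.
$$
Form a scenario with finitely many outcomes.

- With probability $\mu_j$, use Lemma 3 with $(\sigma,R)=(t_j,R_j)$.
- With probability $\varepsilon_{\rm est}$, use Lemma 3 with $(\sigma,R)=(t_f,d)$. This outcome is the complement of $\mathcal E$.
- Otherwise use $x^0$.

Assumption 2 holds, because
$$
\mathbb E[\|z(t_s)\|^q\mathbf 1_{\mathcal E}]\le\sum_j\nu_j=\varsigma(t_s)^q,\qquad
\mathbb E[\epsilon(t)^q\mathbf 1_{\mathcal E}]\le\sum_{j:\,t_j>t}\nu_j\le\varsigma(t)^q.
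$$

For the probability bound, take $R_j=d+A_j$. Every outcome of the first two kinds then has $D\ge d$. Since $A(t_{j+1})+\delta\ge A_j$, inequality (13) gives $\sum_j\nu_jR_j^{-q}\ge P_q(d+\delta)$. Making $\sum_j\mu_j$ as large as allowed yields
$$
\mathbb P[D\ge d]\ge\min\{1,\ \varepsilon_{\rm est}+\Gamma^{-q}P_q(d+\delta)\}.
$$
Refining the partition sends $\delta$ to zero and proves the first claim of (c).

For the mean, let $\varepsilon_{\rm est}=0$ and take $R_j=c+q'A_j$. The sum $S(c)=\sum_j\nu_jR_j^{-q}$ is continuous for $c>0$ and tends to zero as $c\to\infty$. If possible, choose $c>0$ with $S(c)=1$. Otherwise $S<1$ on $(0,\infty)$, which forces $\nu_N=0$. In that case choose $c=0$, for which the remaining radii are positive and $S(0)\le1$. Either way, $cS(c)=c$.

Set $\mu_j=\nu_j(\Gamma R_j)^{-q}$. Since $R_j-A_j=c/q'+R_j/q$,
$$
\Gamma^q\,\mathbb E[D]\ge\frac c{q'}+\frac1q\sum_j\nu_j(c+q'A_j)^{1-q}\ge M_q(c+q'\delta)-\delta,
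$$
where the last step uses (13). The right side is at least $\inf M_q-\delta$, and letting $\delta\to0$ completes (c).

Finally, $\eta=0$ and Tuning I give $\Theta=\Gamma=1$, which proves (11) and (12). ∎

The controller in (a) does not use $\varsigma$. When $\eta=0$ and $q\le2$, it therefore attains (11) for all navigation profiles at once. For constant $a$ and $d\to0$, its unsaturated form is $w=-2q\hat z/(t_f-t)^2$. This is proportional navigation, with the navigation constant set by the moment order.

**Example 1.** Let $q=1$, let $a$ be constant, and let $\varsigma$ be $C^1$. Integration by parts gives
$$
dP_1(d)=\varsigma(t_f)+\int_{t_s}^{t_f}\frac{d\,|\dot\varsigma(t)|}{d+a(t_f-t)^2/2}\,dt
\le\varsigma(t_f)+\pi\sqrt{\frac d{2a}}\,\max_t|\dot\varsigma(t)|.
$$
Up to the factor $\Theta$, the truncated expected miss is bounded by the terminal navigation error plus an explicit cost of limited thrust.

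**Example 2.** In nonrotating axes centered on the ISO, $L_v=0$. For an encounter that stays beyond 1 au, solar gravity may be smoothed inside that radius, giving $L_p\approx10^{-13}\,\mathrm{s}^{-2}$. The feedback phase simulated in [1] lasts $T=6\times10^4$ s, so $\eta\approx3.6\times10^{-4}$. Tuning I then gives $\Theta\Gamma^q<1.01$ for $1\le q\le2$. The upper and lower bounds differ by less than one percent.

### B. Comparison with Neural-Rendezvous

With unlimited thrust, Theorem 1 gives a statement of the same form as the theorem in [1], with no restriction on the horizon.

**Corollary 1.** *Assume the derivative bounds of Assumption 1, but not $\ell<1/4$, and let $a$ be freely selectable. Given $\varsigma$ and $\delta>0$, there is a controller with the following property. In every scenario satisfying Assumption 2 with $q=1$, some event $\mathcal A$ satisfies*
$$
\mathbb P[\mathcal A]\ge1-\varepsilon_{\rm est}-\delta,\qquad\mathbb E[D\mathbf 1_{\mathcal A}]\le\varsigma(t_f^-)+\delta.
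$$

*Proof.* Keep $w=0$ until a time $t_1$, so that $z(t_1)=z(t_s)$. On $[t_1,t_f]$, Assumption 2 holds with the single value $\varsigma(t_1)$ replaced by $\varsigma(t_s)$. Taking $t_1$ close to $t_f$ ensures Assumption 1 on that interval and brings $\Theta$ for Tuning I arbitrarily close to one.

Apply Theorem 1(a) there, and put $\mathcal A=\mathcal E\cap\{D<d\}$. Since $P_1(d)\le\varsigma(t_s)/d$ for every $a$, a large $d$ gives the probability bound.

The quantity $dP_1(d)$ is the average of $\varsigma$ under the distribution function $d/(d+A(t))$. This distribution has no atom at $t_f$, and it concentrates near $t_f$ as the constant $a$ tends to infinity. Hence $dP_1(d)\to\varsigma(t_f^-)$. ∎

If the navigation error decays to a floor $c$, then (3) has the long-horizon limit $L_kc/(m(t_f)\alpha\lambda)$. Corollary 1 replaces this by $c$, up to an arbitrarily small excess. It also replaces $\varepsilon_{\rm exit}+\varepsilon_{\rm err}+1/k_e$ by an arbitrarily small probability.

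**Remark 1.** With finite thrust and $q=1$, the truncation in Theorem 1(a) is necessary. Let $\eta=\varepsilon_{\rm est}=0$. Use Lemma 3 with $\sigma=t_s$ and probability $\varsigma(t_s)/R$, and use $x^0$ otherwise. Letting $R\to\infty$ shows that no controller guarantees $\mathbb E[D]<\varsigma(t_s)$. The choice $w=0$ already attains that value.

### C. Extensions

#### 1. Sub-Gaussian Navigation Errors

With Tuning II, the controller in Theorem 1(a) does not depend on $q$, so $q$ can be optimized afterward. Suppose Assumption 2 holds for every $q\ge1$ with $\varsigma=\sqrt q\,\theta(d+A)$, where $0<16e\theta^2\le1$. Then
$$
P_q(d)=(\sqrt q\,\theta)^q\big[1+q\ln(1+A(t_s)/d)\big].
$$
Choosing $q=1/(16e\theta^2)$ gives
$$
\mathbb P[D\ge d]\le\varepsilon_{\rm est}+4\big[1+q\ln(1+A(t_s)/d)\big]\exp\!\left(-\frac1{32e\theta^2}\right).
$$
A Gaussian-type tail thus survives both saturation and arbitrary temporal dependence.

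#### 2. The Threshold at the Second Moment

The restriction $q\le2$ in (11) cannot be removed by choosing a different controller.

**Proposition 2.** *Let $\eta=\varepsilon_{\rm est}=0$, $q>2$, and $d>0$. There is a nonincreasing $\varsigma$ with $P_q(d)<1$ such that every admissible controller has a scenario satisfying Assumption 2 in which $D\ge d$ surely.*

*Proof.* Choose the unit of length so that $d=1$. Since $1-\sin\psi\ge\frac12\cos^2\psi$ and $q>2$, some $\psi\in(0,\pi/2)$ satisfies $\sin\psi+\cos^q\psi<1$. For small $\delta>0$, define $t_1$ by $A(t_1)=\delta$, and put $h=\delta+\sin\psi$.

Take $o=\hat o=o_d$, and offset the initial position from $p_d(t_s)$ by $\pm h\mathbf e_1\pm\cos\psi\,\mathbf e_2$. Before $t_1$, report the state with the whole offset removed. From $t_1$ on, report it with only the $\mathbf e_2$ offset removed. By Lemma 1, $z(t)$ is the offset plus
$$
y(t)=\int_{t_s}^t(t_f-\tau)w(\tau)\,d\tau.
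$$

The value $y(t_1)$ depends on neither sign. Choose the first sign to agree with $y_1(t_1)$, so that $|z_1(t_f)|\ge h-\delta=\sin\psi$. The reports never depend on the second sign. Choose it to agree with $y_2(t_f)$, so that $|z_2(t_f)|\ge\cos\psi$. Thus $D\ge1$.

Assumption 2 holds with $\varsigma=(1+2\delta\sin\psi+\delta^2)^{1/2}$ before $t_1$ and $\varsigma=\cos\psi$ from $t_1$ on. For this profile,
$$
\begin{aligned}
P_q(1)&=\frac{(1+2\delta\sin\psi+\delta^2)^{q/2}}{(1+\delta)^q}+\cos^q\psi\,\big(1-(1+\delta)^{-q}\big)\\
&=1+q\delta\,(\sin\psi+\cos^q\psi-1)+O(\delta^2).
\end{aligned}
$$
This is less than one for small $\delta$. ∎

## V. Conclusion

Combining the guidance of Neural-Rendezvous with the saturated feedback (7) gives delivery guarantees that respect a thrust limit and need only moment bounds. For moment orders between one and two, Theorem 1 is minimax optimal when $\eta=0$ and optimal within a factor $1+O(\eta)$ in weak gravity gradients.

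This optimality concerns deterministic controllers, symmetric correction limits, and the noise-free plant (1). More statistical information may permit smaller errors, and propellant use is not optimized. The exact values for $q>2$ and for strong gradients remain open.

## Appendix

*Proof of Lemma 3.* Take $o=\hat o=o_d$, and let $z^0$ be the predicted miss along $x^0$. Put
$$
h=\frac{(1+2\eta)R}{1-\eta}.
$$
Start two solutions $x^\pm$ from $x_d(t_s)$ with the position shifted by $\pm h\mathbf e_1$. In both, report $x^0(t)$ before $\sigma$ and the true state from $\sigma$ on. By causality, both receive the same input as $x^0$ before $\sigma$. By well-posedness, both continue to $t_f$.

Lemma 1(ii) gives
$$
\|z^\pm(t)-z^0(t)\mp h\mathbf e_1\|\le\eta h\qquad(t\le\sigma).
$$
Since $z^0(t_s)=0$ and $(1+\eta)h=\Gamma R$, both solutions satisfy the required bounds on $z(t_s)$ and $\epsilon$. Moreover,
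$$
z_1^+(\sigma)-z_1^-(\sigma)\ge2(1-\eta)h=2(1+2\eta)R.
$$
By (2) and (5), any admissible input gives $|\dot z_1^\pm|\le(1+\sqrt3\,\eta)b\le(1+2\eta)b$. Therefore
$$
z_1^+(t_f)-z_1^-(t_f)\ge2(1+2\eta)\big(R-A(\sigma)\big).
$$
At least one of the two solutions has $D\ge R-A(\sigma)$. ∎
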